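\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\din}{d_{in}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\score}{\mathrm{score}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}

\title{Maximal Centralization in the First $O(d)$ Rounds of Greedy Peering,\\ for Random Networks with Polynomial Degree and Many Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node in a peer-to-peer network can try to lower its latency by repeatedly trading its slowest peer for a random one. Kiffer and Rajaraman modeled this rule, studied its stable topologies, and saw in simulations that a small core soon collects most of the connections. Their theorems describe what can or must happen eventually, and give no running time.

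We prove that the core forms under their protocol, and we find its size round by round. Let $n$ nodes have out-degree $d=n^{\gamma+o(1)}$, where $0<\gamma<1/3$ and $1/\gamma$ is not an integer. Let at least $\min\{n,d^4\}$ of them be miners, and let the inbound cap $\din$ be infinite or a constant factor above $d$. Starting from a random network, with high probability, in every round $t=O(d)$ a fraction $(1+o(1))\,d/\min\{d+t,\din\}$ of the nodes receives all but an $o(1)$ fraction of the edges. This holds for every tie-breaking rule. No other rule for dropping peers could concentrate the edges on asymptotically fewer nodes. When all nodes are miners, we also compute the scores of the core and of the periphery.
\end{abstract}

\section{Introduction}

Blockchains spread blocks over an overlay in which every node picks its own peers. Random picks give a network where no small group of nodes is important. A node that cares about latency can instead keep its fast peers and replace its slow ones, and several designs do so \cite{perigee,tang,scramble}. The danger is a feedback loop: a fast node attracts connections, and connections make it faster.

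Kiffer and Rajaraman \cite{KR} isolated this loop in the \emph{Single-Exploratory-Greedy} protocol. In each round, every node opens one random connection and then drops the outgoing peer whose average hop distance to the miners is largest. They show that, without inbound caps, stable topologies are centralized and their existence depends on how ties are broken. They also show that the miners eventually stabilize if there are at most $d$ of them, where $d$ is the out-degree. These arguments rest on rare events, such as all miners picking the same node in one round. Their simulations show something much faster: with $d=10$ and every node a miner, a core is visible after about twenty rounds. This leaves three questions about a typical run.

\begin{enumerate}
\item Does a core form from a random network, and at what rate?
\item Can a tie-breaking rule or an inbound cap prevent it?
\item Which nodes gain, and do any lose?
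\end{enumerate}

\subsection{Our results}

We analyze the protocol of \cite{KR} without modification. All our results are asymptotic, hold with high probability, and assume the following. The initial network is random. The out-degree is $d=n^{\gamma+o(1)}$, with $0<\gamma<1/3$ and $1/\gamma$ not an integer. There are at least $\min\{n,d^4\}$ miners. The cap $\din$ is infinite or a constant factor above $d$. The protocol runs for $\tau d$ rounds, for any constant $\tau$.

\begin{itemize}
\item \textbf{The rate of centralization:} Without a cap, after $t$ rounds a fraction $(1+o(1))d/(d+t)$ of the nodes receives almost all edges (Theorem~\ref{thm:main}). So for any constant $\delta>0$, after $d/\delta$ rounds the failure of $\delta n$ nodes would remove almost every connection.
\item \textbf{Greedy is the worst case:} Even a coordinator who chose every dropped edge could not produce an asymptotically smaller core (Corollary~\ref{cor:opt}).
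\item \textbf{Ties and caps:} The tie-breaking rule does not affect the rate. Neither does a cap, until round $\din-d$. By then the core has shrunk to a fraction $d/\din$ of the nodes, the least the cap permits. The network then changes only negligibly for the rest of the $\tau d$ rounds.
\item \textbf{Fairness:} Almost all scores lie close to one of two values, which we compute when every node is a miner. The periphery can be worse off than in the initial network (Corollary~\ref{cor:fair}).
\end{itemize}

If nodes had a fixed ranking, the law $d/(d+t)$ would be easy, since each node would keep about the best $d$ of its $d+t$ samples. Here all nodes start with nearly equal scores, and every score depends on the whole evolving graph. The ranking could conceivably rotate, spreading the losses evenly so that no core forms. To exclude this, we control scores finely enough to see the effect of a single edge. We then show that only nodes in a thin layer of the ranking can both lose edges and recover, and that the thickness of this layer obeys a Gronwall inequality.

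\section{Related Work}

Our model and the phenomenon we prove both come from \cite{KR}, whose protocol was inspired by Perigee \cite{perigee}. The evidence there that greedy dynamics converge is experimental. We know of no earlier theorem giving the rate at which distance-based greedy peering centralizes a network. Abedesselam et al.\ \cite{bitcoin} find a core and a periphery in simulations of Bitcoin, caused by nodes that refuse inbound connections. In our setting all nodes have the same capacity.

Rewiring by centrality is also studied in physics and economics. Holme and Ghoshal \cite{HG} simulate agents who compete for closeness. K\"onig, Tessone and Zenou \cite{KT,KTZ} solve a process in which a node links to a most central non-neighbor or drops its least central neighbor. Their graphs stay nested, so the centrality measures all agree with degree. Random exploration has no such invariant. Arieli et al.\ \cite{arieli} obtain core-periphery networks as equilibria of a game with walk-based benefits.

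The closest mechanism is in the rewiring model of Ferretti, Mamino and Bianconi \cite{FMB}. In their mean-field analysis at zero temperature, the worst nodes lose their links in turn, and conservation of links fixes the number of survivors. The same count predicts our law. Their ranking, however, is a fitness assigned at birth. Our work lies in proving the law for a ranking that the network itself generates.

\section{Model}

There is a set $V$ of $n$ nodes and a fixed set $M\subseteq V$ of $m$ miners. Edges are directed, but distances and walks ignore directions unless we say otherwise. A node $v\ne u$ is \emph{available} to $u$ if they are not adjacent and $v$ has fewer than $\din$ incoming edges. In the initial network $G_0$, each node in turn has opened $d-1$ edges to uniformly random available nodes. Round $t\ge1$ has three steps.

\begin{enumerate}
\item In an order fixed before the round, each node opens one \emph{fresh} edge to a uniformly random available node. This turns $G_{t-1}$ into $H_t$.
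\item Each node $v$ gets $\score_t(v)=\frac1m\sum_{y\in M}\dist_{H_t}(v,y)$.
\item Each node drops its edge to an out-neighbor of largest score. This gives $G_t$.
\end{enumerate}

Ties may be broken by any rule that uses the history and private coins. This includes the Random, FIFO, LIFO and Global-Ordering rules of \cite{KR}.

\begin{definition}[Standing Assumptions]\label{def:ass}
Fix $\gamma\in(0,1/3)$ with $1/\gamma\notin\mathbb Z$, $\kappa\in(1,\infty]$ and $\tau>0$. We let $n\to\infty$ with
\[
d=n^{\gamma+o(1)},\qquad \din=\lfloor\kappa d\rfloor,\qquad \min\{n,d^4\}\le m\le n,
\]
and consider rounds $1\le t\le\tau d$. We put $j=\lfloor1/\gamma\rfloor\ge3$ and $T_t=\min\{d+t,\din\}$.
\end{definition}

\begin{definition}[Negligible Quantities]
The symbol $\eps$ denotes a quantity that is $O(n^{-\beta})$ for some $\beta=\beta(\gamma,\kappa,\tau)>0$. It may change between occurrences. \emph{Almost all} nodes means all but $\eps n$ nodes, and \emph{w.h.p.}\ means with probability $1-o(1)$.
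\end{definition}

For $x\in\mathbb R^V$, let $\av x$ be the mean of its entries. We write $x\approx y$ if $\av{|x-y|}\le\eps$. We call $x$ \emph{bounded} if its entries lie in $[0,O(1)]$. Implicit constants may depend on $\gamma,\kappa,\tau$. Finally, put $\Lambda=\log n/\sqrt{\log\log n}$.

\medskip\noindent\textit{Model motivation.} Polynomial degree models a network in which typical distances are a few hops. The exponent $\gamma$ can be arbitrarily small, so the miners can be a polynomially small minority. The condition on $1/\gamma$ makes both $d^j/n$ and $n/d^{j+1}$ negligible. It excludes the exponents at which the diameter of a random graph jumps \cite{bollobas}.

\section{Theoretical Analyses}

\begin{theorem}[Formation of the Core]\label{thm:main}
Under the assumptions of Definition~\ref{def:ass}, and for any tie-breaking rule, w.h.p.\ every round $t\le\tau d$ has a set $K_t\subseteq V$ with the following properties.
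\begin{itemize}
\item[(a)] $|K_t|=(1\pm\eps)\,nd/T_t$, and all but $\eps nd$ of the $nd$ edges of $H_t$ point into $K_t$.
\item[(b)] With $\eps n$ exceptions, nodes in $K_t$ have in-degree $(1\pm\eps)T_t$ and other nodes have in-degree at most $\eps d$.
\item[(c)] If $t\ge\din-d$, then $H_t$ and $H_{\din-d}$ differ in at most $\eps nd$ edges.
\end{itemize}
\end{theorem}

Sections~\ref{sec:table} and~\ref{sec:scores} contain all the probabilistic estimates. Section~\ref{sec:phase} is deterministic and contains the main argument.

\subsection{Sampling in advance}\label{sec:table}

Give each node $u$ a row of independent uniformly random nodes. To open an edge, $u$ reads on along its row until it meets an available node. We view an entry $v$ in row $u$ as the edge $(u,v)$. Let $S_T(u,v)$ count the occurrences of $v$ among the first $T$ entries of row $u$, and let $J$ be the all-ones matrix. Let $T^*=C_0d$ for a large integer constant $C_0$, and put
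\[
Q=(S_{T^*}+S_{T^*}^{\top})/d,\qquad \tilde Q=Q-\tfrac{2T^*}{dn}J .
\]
The \emph{table} consists of the first $T^*$ columns, and $U$ is the simple undirected graph of its entries.

\begin{lemma}[Properties of the Table]\label{lem:table}
W.h.p.\ the following hold.
\begin{itemize}
\item[(a)] For all $T\le T^*$, $\|S_T-\frac TnJ\|=O(\sqrt{d\log n})$, and each node occurs $T\pm O(\sqrt{d\log n})$ times in the first $T$ columns. Each node is incident with $O(1)$ entries that are loops or join the same two nodes as another entry.
\item[(b)] For fixed $i\ge1$ and all $x\ge0$, we have $Q^ix\le O(\av x)+|\tilde Q^ix|$ entrywise, and
$\av{|\tilde Q^ix|}\le O\big((\log n/d)^{i/2}\big)\av{x^2}^{1/2}$.
\item[(c)] For each node $y$ and $1\le i\le j$, all but $\eps d^i$ walks of length $i$ from $y$ in $U$ are \emph{unique}: no other walk of length at most $i$ has the same endpoints.
\item[(d)] Every integer vector $z$ with entries in $[0,2T^*]$ and sum $n$ has $\av{(Qz-\Lambda)_+}\le\eps$.
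\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $S_T-\frac TnJ$ is a sum of $nT$ independent centered matrices $X$ of norm at most $1$, with $\|\sum\mathbb E XX^\top\|,\|\sum\mathbb E X^\top X\|\le T$. By the matrix Bernstein inequality \cite{tropp}, its norm exceeds $a$ with probability at most $2n\exp(-a^2/(2T+2a/3))$. The counts follow from the Chernoff bound. The probability of $k$ disjoint loops or coincidences at a given node is $O((d^2/n)^k)$, and that of a pair occurring $k$ times is $O((d/n)^k)$. A union bound with a large constant $k$ gives the last claim.

(b) Expand $(\frac{2T^*}{dn}J+\tilde Q)^i$. All factors have bounded absolute row and column sums, so each term containing $J$ has entries $O(1/n)$. The second bound follows from (a) and Cauchy--Schwarz.

(c) Fix $x\ne y$. Delete row $x$, and resample uniformly from $V\setminus\{x\}$ every entry equal to $x$. The resulting graph contains $U-x$, and is independent of row $x$ and of the resampled positions. Its ball of radius $j$ about $y$ has $O(d^j)\le\eps n$ nodes, except with probability $n^{-\omega(1)}$. By the Chernoff bound, w.h.p.\ for all $x\ne y$, at most $\eps d$ neighbors of $x$ lie within distance $j$ of $y$ in $U-x$.

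Hence all but $\eps d^i$ walks $y,x_1,\dots,x_i$ have, for each $1\le k<i$, the node $x_{k+1}$ at distance more than $j$ from $y$ in $U-x_k$. Take such a walk. Any walk of length at most $i$ from $y$ to $x_i$ must make its first visits to $x_1,\dots,x_i$ in this order, so it is the same walk.

(d) The entries of $z$ that are at most $\sqrt d$ have mean square at most $\sqrt d$. By (b), they contribute $O(1)$ to $Qz$, plus a vector of negligible mean. The remaining part $z'$ takes at most $\exp(O(n\log n/\sqrt d))$ values. Fix one.

Let $Y$ be $S_{T^*}z'/d$ or $S_{T^*}^\top z'/d$. Each $Y(v)$ has expectation $O(1)$ and is a sum of independent terms in $[0,O(1)]$. Take $a=c\log\log n$ with $c$ small. Then $\mathbb Ee^{aY(v)}=n^{o(1)}$, so $\mathbb Ee^{a(Y(v)-\Lambda/3)_+}\le1+1/n$. In the first case the $Y(v)$ are independent. In the second they are the loads of bins receiving independent weighted balls. They are then negatively associated \cite{DR}, so the expected product of increasing nonnegative functions of them is at most the product of the expectations. In both cases
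\[
\Pr\Big[\sum_v(Y(v)-\Lambda/3)_+>nd^{-1/3}\Big]\le\exp(1-nd^{-1/3}).
\]
A union bound over $z'$ finishes the proof.
\end{proof}

Call round $t$ \emph{free} if $t\le\din-d-d^{2/3}$, and \emph{capped} if $t\ge\din-d$. By (a) and induction, until the free rounds end each row skips $O(1)$ entries and each node has at least $\log n$ unused inbound slots. With a finite cap, at most $nd/\din$ nodes are ever full, so each entry read is accepted with probability $\Omega(1)$. In either case, w.h.p.\ only the table is read. We stop the process if this fails or if a degree exceeds $3T^*$. Thus every choice is uniform over $\Omega(n)$ nodes. By (a), each edge of $U$ appears and disappears $O(1)$ times.

Call a node \emph{heavy} in round $t$ if its in-degree in $G_{t-1}$ is at least $d/3$.

\begin{lemma}[Fresh Edges]\label{lem:fresh}
W.h.p.\ each node receives at most $\Lambda$ fresh edges per round, and $O(k+\log n)$ in any $k$ consecutive rounds. Moreover, if $Z$ fresh edges go to heavy nodes during an interval of rounds, then each node sends $O(Z/n+\log n)$ of them.
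\end{lemma}

\begin{proof}
The first sentence follows by comparison with a binomial distribution. For the second, we use the Chernoff bound for adapted indicators \cite{freedman}: with probability $1-n^{-10}$, their sum and the sum of their conditional probabilities are each at most twice the other plus $O(\log n)$.

Let $y_t$ count the heavy nodes with an unused slot at the start of round $t$. Each receives a fresh edge with conditional probability $\Omega(1)$. Applying the bound to each receiver gives $\sum_ty_t=O(Z+n\log n)$. A given sender picks a heavy node with conditional probability $O(y_t/n)$. Applying the bound to each sender gives the claim.
\end{proof}

\subsection{Scores and walks}\label{sec:scores}

The graph $H_t$ is an adaptively chosen subgraph of $U$, so results on distances in random graphs do not apply to it. We first show that distances above $j+1$ are still rare.

For a small constant $\sigma>0$, call $v$ \emph{well connected} if at most $n^{-\sigma}d^2$ nodes are at distance more than $j+1$ from $v$, and none is at distance more than $2j+2$. Given $K\subseteq V$, call $v$ \emph{anchored} in $G_t$ if it has at least $d/2$ out-neighbors in $K$, and at most $c_1d^2$ entries in the first $d$ columns point to these out-neighbors without being edges of $G_t$.

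\begin{lemma}[Few Distant Nodes]\label{lem:far}
There are constants $\sigma,c_1>0$ such that w.h.p., for all $0\le t\le\tau d$ and all $K$, all but $n^{1-\sigma}/d$ anchored nodes are well connected in $G_t$.
\end{lemma}

\begin{proof}
Let $p=n^{-2\sigma}$, with $\sigma$ so small that $n/(pd)^{j+1}$ is negligible. Mark each column of the table with probability $p$, independently of the process. W.h.p.\ there are $O(pd)$ marked columns, and in every $G_t$ every node has at least $pd/2$ out-edges from them.

We need an expansion property. Consider all columns with $D=d$, or the marked columns with $D=pd$. If every node of a set $S$ selects at least $D/2$ of its entries in these columns, then the selected entries take at least $c_0\min\{D|S|,n\}$ distinct values. Indeed, for $|S|=s\le n/D$ and a small constant $c$, the probability that some such selection fits in $y=\lfloor cDs\rfloor$ nodes is at most
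\[
n^s\,2^{O(Ds)}(en/y)^y(y/n)^{Ds/2}\le e^{-Ds}.
\]
For larger $S$, pass to a subset and take $c_0=c/2$.

Let $q=\lceil n^{-\sigma}d^2\rceil$ and $k=\lceil n^{1-\sigma}/d\rceil$. Reveal the marked columns. Consider a set $\Sigma$ of marked entries, sets $Y_1,\dots,Y_k$ of $q$ nodes, and disjoint sets $Z_1,\dots,Z_k$ of $\lfloor c_0d\rfloor$ nodes. Let $\hat Y_i$ be the set reached from $Y_i$ by $j-1$ directed steps in $\Sigma$, and suppose that every $|\hat Y_i|\ge c_0n$. Count the unmarked entries in the first $d$ columns that go from $\hat Y_i$ to $Z_i$ for some $i$. This is a sum of independent indicators with mean at least $(1-o(1))c_0^2kd^2$. With $c_1=c_0^2/2$, it exceeds $c_1kd^2$ except with probability $\exp(-\Omega(kd^2))$. The number of choices of $\Sigma$, $Y_i$ and $Z_i$ is
\[
\exp\big(O(pnd+k(q+d)\log n)\big)=\exp(o(kd^2)),
\]
so w.h.p.\ the count exceeds $c_1kd^2$ for all of them.

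Suppose now that anchored nodes $v_1,\dots,v_k$ each have a set $Y_i$ of $q$ nodes at distance more than $j+1$ in $G_t$. Let $\Sigma$ be the marked edges of $G_t$. Expansion gives $|\hat Y_i|\ge c_0n$. Expansion and Hall's theorem give disjoint sets $Z_i$ of $\lfloor c_0d\rfloor$ out-neighbors of $v_i$ in $K$. For some $i$, more than $c_1d^2$ entries in the first $d$ columns go from $\hat Y_i$ to $Z_i$. As $v_i$ is anchored, one of them is an edge of $G_t$. It completes a walk of length $j+1$ from $Y_i$ to $v_i$, a contradiction.

Finally, by expansion every node reaches $c_0n$ nodes in $j+1$ steps. So it is within distance $2j+2$ of any $v$ whose ball of radius $j+1$ misses fewer than $q$ nodes.
\end{proof}

We now rescale the scores so that one edge is worth about one unit. Let $\omega=md^{j-1}/n$, and note that $\omega\ge d^2$. With distances taken in $H_t$, put
\[
\near_t(v)=\sum_{y\in M}(j+1-\dist(v,y))_+,\qquad
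\far_t(v)=\sum_{y\in M}(\dist(v,y)-j-1)_+ .
\]
The \emph{value} of $v$ is
\[
F_t(v)=\frac{\near_t(v)-\far_t(v)}{\omega}=\frac{n}{d^{j-1}}\big(j+1-\score_t(v)\big).
\]
Each node drops an out-neighbor of least value. Let $P_t$ be the undirected adjacency matrix of $H_t$ divided by $d$, so that $P_t\le Q$ entrywise.

\begin{lemma}[Values Count Walks]\label{lem:walk}
There are bounded vectors $\chi_t$ with $\av{\chi_t}\ge1-\eps$, and vectors $e_t$, such that $\near_t/\omega=dP_t^3\chi_t+e_t$. Writing $\theta_t=\av{|\chi_{t+1}-\chi_t|}$, they satisfy
\[
\sum_t\theta_t=O(1),\qquad \av{|e_1|}+\sum_t\av{|e_{t+1}-e_t|}\le\eps d .
\]
\end{lemma}

\begin{proof}
Let $x=\frac nmQ^{j-3}\one_M$, and let $Z=\{v:x(v)>C\}$ for a large constant $C$. If $m=n$, then $Z$ is empty. Otherwise $md^{j-3}\ge d^{j+1}$, so Lemma~\ref{lem:table}(b) gives $\av{x\one_Z}\le\eps$. Let $\chi_t$ equal $\frac nmP_t^{j-3}\one_M$ outside $Z$ and $0$ on $Z$. Its mean is at least $1-\eps$ because $H_t$ has minimum degree at least $d$. Each walk of length at most $j$ in $U$ appears and disappears $O(1)$ times, so $\sum_t\theta_t=O(\av x)=O(1)$.

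The number $\omega d(P_t^3\chi_t)(v)$ counts the walks of length $j$ in $H_t$ from a miner to $v$ that are outside $Z$ at step $j-3$. Call a walk in $U$ from a miner \emph{bad} if it is shorter than $j$, or if it has length $j$ and either is not unique or is in $Z$ at step $j-3$. By Lemma~\ref{lem:table}(c), there are at most $\eps md^j=\eps\omega nd$ bad walks.

A pair $(y,v)$ joined by no bad walk contributes equally to this count and to $\near_t(v)$. For any other pair, all walks of length at most $j$ are bad. Both of its contributions start at $O(1)$ per bad walk, and change by $O(1)$ when such a walk appears or disappears. Summing over the pairs gives the bound on $e_t$.
\end{proof}

The next lemma is the reason that tie-breaking does not matter. In round $t$, call a node \emph{open} if it has at least $\log n$ unused inbound slots in $G_{t-1}$. There are always $\Omega(n)$ open nodes. Call $v$ \emph{regular} if, in $G_{t-1}$, it is well connected, has at most $m/4$ miners within distance $j$, and has at least $d^{j-1}/\log n$ open nodes within distance $j-1$.

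\begin{lemma}[Large Ties Are Rare]\label{lem:ties}
W.h.p., in all but $\eps d$ rounds, no score is shared by more than $\eps n$ regular nodes.
\end{lemma}

\begin{proof}
Condition on the history before round $t$. Take regular $v,w$ whose balls of radius $j-1$ share at most $d^{j-1}/(2\log n)$ nodes. For each $v$, this excludes $O(d^{j-1}\log n)$ choices of $w$. We show that $v$ and $w$ tie with probability at most $\eps$. Markov's inequality, applied to the number of tied pairs over all rounds, then gives the lemma.

Call a node \emph{remote} if its distance in $G_{t-1}$ from $v$ or from $w$ exceeds $j+1$. Fix $\beta\in(0,\sigma)$ so small that $k=\lceil n^{1+\beta}/d^{j-1}\rceil\le d^2$. Select $k$ miners that are at distance exactly $j+1$ from both $v$ and $w$ and have no remote neighbor. They exist by regularity and $m\ge d^3$.

For fixed $i$, any $i$ given fresh edges appear with probability $O(n^{-i})$. So for fixed $r$, two given nodes are joined by a path of length at most $r$ that uses a fresh edge with probability $O(d^{r-1}/n)$. Consequently the following event $\mathcal E$ has probability $1-\eps$:
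\begin{itemize}
\item in $H_t$, no selected miner has a remote neighbor or lies within distance $j-1$ of $v$ or $w$, and at most $n^{2\beta}=o(k)$ of them lie within distance $j$ of $v$;
\item $\Omega(k)$ selected miners pick open nodes, and no node receives more than $\Lambda$ fresh edges.
\end{itemize}
Call a selected miner \emph{hidden} if it picks an open node. Reveal which miners are hidden, and reveal the fresh edges of all other nodes. Let $H'$ be the revealed graph. We may assume that $\mathcal E$ is still possible.

On $\mathcal E$, distances from $v$ agree in $H'$ and $H_t$, with one exception: a hidden miner moves from distance $j+1$ to $j$ if it picks a node at distance $j-1$. Indeed, $\mathcal E$ ensures that the distance function so corrected changes by at most one along every edge of $H_t$. The same holds for $w$. Thus on $\mathcal E$,
\[
m(\score_t(w)-\score_t(v))=c(H')+\sum_{x\text{ hidden}}Y_x,
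\]
where $Y_x\in\{-1,0,1\}$ depends only on $H'$ and on the pick of $x$. Fresh edges add $O(\Lambda d^{j-2})$ nodes to a ball of radius $j-1$. So in $H'$ there are $\Omega(d^{j-1}/\log n)$ open nodes at distance exactly $j-1$ from $v$ and at least $j$ from $w$.

Suppose first that the hidden picks were independent and uniform over the open nodes. Then $\Omega(k)$ of the $Y_x$ would equal $1$ with probability $\Omega(d^{j-1}/(n\log n))$ and $0$ with probability $1-o(1)$. The Kolmogorov--Rogozin inequality \cite{esseen} says that a sum of independent integer variables with largest point probabilities $p_x$ has all point probabilities $O((\sum_x(1-p_x))^{-1/2})$. Here this is $O(\sqrt{n^{-\beta}\log n})$.

The true law is close to this one. Since $kd=o(n)$, a $1-o(1)$ fraction of the assignments of open nodes to hidden miners are legal and give no node more than $2\Lambda$ fresh edges. These include all assignments in $\mathcal E$, and none of them fills an open node. The probability of an outcome of the round is $\prod_u1/n_u$, where $n_u=\Omega(n)$ nodes are available to $u$ at its turn. Between two such assignments the $n_u$ differ by $O(k)$ in total. So their probabilities agree up to a factor $1+o(1)$, and the bound transfers.
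\end{proof}

\subsection{Growth of the core's in-degree}\label{sec:phase}

\begin{definition}[Two-Tier Network]
Let $\mathcal I_t(K)$ be the set of entries in the first $T_t$ columns that point into $K$. We say that $H_t$ is \emph{two-tier with core $K$} if it differs from $\mathcal I_t(K)$ in at most $\eps nd$ edges.
\end{definition}

By Lemma~\ref{lem:table}(a), this implies $|K|=(1\pm\eps)nd/T_t$. We will show that the property persists over short intervals. For a small constant $h>0$, a \emph{phase} is an interval of rounds $[t_0,t_1]$, all free or all capped, with
\[
t_1-t_0\le hd\qquad\text{and}\qquad\sum_{t_0\le t<t_1}\theta_t\le h .
\]
Fix a phase such that $H_{t_0}$ is two-tier with core $K$. Let $z_t(v)$ be the number of incoming edges that $v$ loses in round $t$, and let $L_t(v)=\sum_{t_0\le s<t}z_s(v)$.

\begin{lemma}[Values Within a Phase]\label{lem:values}
If $h=h(\gamma,\kappa,\tau)$ is small enough, there is a set $V'$ containing almost all nodes such that the following hold throughout the phase. Put
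\[
B_t=\{v\in K\cap V':L_t(v)\le d/2\},\qquad E_t=\{v\in K\cap V':L_t(v)\le hd\}.
\]
\begin{itemize}
\item[(a)] At each $v\in V'$, the graphs $H_{t_0}$ and $\mathcal I_{t_0}(K)$ differ in at most $\eps d$ edges.
\item[(b)] Every node of $E_t$ has larger value than every node of $V'\setminus B_t$.
\item[(c)] There are numbers $\lambda_t\ge\Lambda$ and vectors $r_t\ge0$, with $\sum_t\lambda_t=O(\Lambda d)$ and $\sum_t\av{r_t}\le\eps d$, such that for $v\in V'$ and $t<t_1$,
\[
-O(z_t(v))-\lambda_t-r_t(v)\ \le\ F_{t+1}(v)-F_t(v)\ \le\ -\tfrac12z_t(v)+\lambda_t+r_t(v).
\]
\item[(d)] In each round, almost all nodes are regular.
\end{itemize}
\end{lemma}

\begin{proof}
Implicit constants in this proof do not depend on $h$. We write the subscript $0$ for $t_0$, and $T=T_{t_0}$. The proofs of (a)--(c) make finitely many statements about almost all nodes, and $V'$ is the set where they all hold. Part (a) is Markov's inequality.

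Let $g(v)$ count the edges at $v$ that are opened or dropped in the phase, plus the differences at $v$ between $H_{t_0}$ and $\mathcal I_{t_0}(K)$. Let $\chi^*=\max_t|\chi_t-\chi_0|$, the maximum being over the phase. Both $g/d$ and $\chi^*$ are bounded and have mean $O(h)$. By Lemma~\ref{lem:table}(b), almost all nodes satisfy
\begin{equation}\label{eq:small}
Qg+Q^2g=O(hd),\qquad Q^2\chi^*+Q^3\chi^*=O(h).
\end{equation}
For small $h$, a node satisfying (a) and \eqref{eq:small} is anchored in each of $G_{t_0-1},\dots,G_{t_1}$. Lemma~\ref{lem:far} excludes only $n^{1-\sigma}/d$ of these nodes per round. So almost all nodes are well connected in all these graphs, and have $\far_t\le\omega$ throughout. By Lemma~\ref{lem:walk}, almost all nodes also have $\max_t|e_t|\le\eps d$.

Let $\vec P_0$ be the directed adjacency matrix of $H_{t_0}$ divided by $d$, so that $P_0=\vec P_0+\vec P_0^\top$. The two-tier property and Lemma~\ref{lem:table}(a) give, for every bounded $x$,
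\begin{equation}\label{eq:static}
\vec P_0x\approx\tfrac Td\av{x\one_K}\one,\qquad \vec P_0^\top x\approx\tfrac Td\av x\one_K .
\end{equation}
Hence $\vec P_0P_0x\ge\vec P_0\vec P_0^\top x\approx\frac Td\av x\one$. Let $P$ be the normalized adjacency matrix of any graph in the phase. Each node changes $O(hd)$ out-edges, so $P^2x\ge\vec P_0P_0x-O(h+Qg/d)$. Thus at almost all nodes, simultaneously for all such $P$,
\begin{equation}\label{eq:lower}
P^2x\ge\av x-O(h).
\end{equation}
Put $\varphi_t=P_t^2\chi_t$. This vector is bounded, and $d(P_t^3\chi_t)(v)$ is the sum of $\varphi_t$ over the neighbors of $v$ in $H_t$. By \eqref{eq:small} and \eqref{eq:lower} with $x=\chi_0$, almost all nodes have $\varphi_t\ge1/2$ throughout the phase.

(b) Changing the three factors of $P_t^2\chi_t$ one at a time gives
\[
|\varphi_t-\varphi_0|\le O(g+Qg)/d+Q^2\chi^* .
\]
So for $v\in V'$, by \eqref{eq:small}, the value $F_t(v)$ is within $O(hd)$ of the sum of $\varphi_0$ over the neighbors of $v$ in $H_t$. By \eqref{eq:static} there is a number $\alpha$ such that, at time $t_0$ and for almost all $v$, this sum is $\alpha\pm\eps d$ if $v\in K$, and $\alpha-T\av{\varphi_0}\pm\eps d\le\alpha-d/3$ if $v\notin K$.

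Since then, $v$ has lost $L_t(v)$ in-neighbors, and by Lemma~\ref{lem:fresh} its neighborhood has had $O(hd)$ other changes. Almost all $v$ have at most $hd$ neighbors in $U$ with $\varphi_0<1/2$. So for $v\in K\cap V'$,
\[
\alpha-O(L_t(v)+hd)\le F_t(v)\le\alpha-L_t(v)/2+O(hd).
\]
Values are therefore at least $\alpha-O(hd)$ on $E_t$, and at most $\alpha-d/4+O(hd)$ on $V'\setminus B_t$.

(c) From $H_t$ to $H_{t+1}$, node $v$ loses $z_t(v)$ in-neighbors and has $O(\Lambda)$ other changes. Each lost in-neighbor $u$ removes $\varphi_t(u)=O(1)$ from the sum. It removes at least $1/2$ unless it is one of $\eps n$ exceptions, and each exception drops only one edge in the round. The change of $\varphi$ itself contributes at most
\[
dQ|\varphi_{t+1}-\varphi_t|\le O(Qz_t+Q^2z_t+\Lambda)+dQ^3|\chi_{t+1}-\chi_t| .
\]
By Lemma~\ref{lem:table}(d), and Lemma~\ref{lem:table}(b) with $i=3$, this is at most $O(\Lambda+d\theta_t)$ plus a vector of mean $\eps$. Let $\lambda_t$ be a large constant times $\Lambda+d\theta_t$. Let $r_t$ collect that vector, the exceptional drops and $|e_{t+1}-e_t|$.

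(d) Nodes of $V'$ are well connected and have $\near_t=O(\omega d)\le\eps m$. It remains to find the open nodes. By Lemma~\ref{lem:table}(c), it suffices to find $\Omega(d^{j-1})$ walks of length $j-1$ in $G_{t-1}$ from $v$ to open nodes. In a free phase all nodes are open, so this is immediate. In a capped phase, $V'\setminus K$ has $\Omega(n)$ nodes. They have in-degree $O(hd)$, so they are open. By \eqref{eq:lower}, almost all nodes have $\Omega(d^2)$ walks of length two into this set. Almost all $v$ have only $\eps d^{j-3}$ walks of length $j-3$ that end at an exception, which proves the claim.
\end{proof}

Part (c) says that a node can make up for about $\Lambda$ lost edges per round. This is more than an average node loses, so (c) alone would allow the ranking to rotate. The next proof shows that very few nodes are in a position to use this allowance.

\begin{lemma}[Persistence of Two Tiers]\label{lem:persist}
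For every $t$ in the phase, $H_t$ is two-tier with a core $K_t\subseteq K$.
\end{lemma}

\begin{proof}
Implicit constants may now depend on $h$. Fix a negligible $\rho\ge d^{-1/4}$, with $\rho n$ an integer, that is at least twice every negligible quantity used so far. Call a round \emph{tied} if more than $\rho n$ nodes of $V'$ share a value. By Lemmas~\ref{lem:ties} and~\ref{lem:values}(d), at most $\rho d$ rounds are tied. Put $\Gamma=(\log\log n)^{1/8}$ and
\[
\mu_t=\lambda_t+\frac{\av{r_t}+\one[t\text{ is tied}]}{\rho},\qquad
R_{t_0}=\Gamma\rho nd,\qquad R_{t+1}=\Big(1+\frac{\Gamma^2\mu_t}{d}\Big)R_t .
\]
The number $R_t$ will bound the total loss of the nodes that remain in the core. Since $\sum_t\mu_t=O(\Lambda d)$ and $\Gamma^2\Lambda=o(\log n)$,
\begin{equation}\label{eq:R}
R_t\le n^{o(1)}\rho nd,\qquad \sum_{t_0\le s<t}\mu_sR_s/d\le R_t/\Gamma^2 .
\end{equation}

Let $N_t=\lfloor nd/T_t-\Gamma R_t/d\rfloor$, which is nonincreasing in $t$. List the values on $V'$ in decreasing order. Let $Y_t$ be the set of nodes in $V'$ whose value is at least the $N_t$-th in the list. Let the \emph{bar} $\ell_t$ be the average of the values in positions $N_t-\rho n+1,\dots,N_t$. Put
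\[
A_t=\{v\in V':F_t(v)\ge\ell_t\},\qquad K_t=A_t\cap B_t .
\]
Then $A_t\subseteq Y_t$ and $|A_t|\ge N_t-\rho n$. By Lemmas~\ref{lem:table}(a) and~\ref{lem:values}(a), every $v\in K\cap V'$ has
\begin{equation}\label{eq:indeg}
\text{in-degree in }G_{t-1}\ \ge\ T_t-O(\rho d)-L_t(v).
\end{equation}
In particular, all nodes of $B_t$ are heavy. We prove three claims by induction on $t$.
\begin{itemize}
\item[(i)] Let $t(v)$ be the last round $s\in[t_0,t]$ with $v\in K_s$, or $t_0$ if there is none. Then $\sum_vL_{t(v)}(v)\le R_t$.
\item[(ii)] $|K_t|\ge N_t-O(R_t/d)$, and $O(\Gamma R_t/d)$ nodes outside $K_t$ are heavy in round $t$.
\item[(iii)] Unless $t$ is tied, at most $3\rho n$ edges into $Y_t$ are dropped in round $t$.
\end{itemize}
Assume them for all earlier rounds of the phase. Claim (iii) gives
\begin{equation}\label{eq:hits}
\sum_{t_0\le s<t}\ \sum_{v\in Y_s}z_s(v)=O(\rho nd).
\end{equation}
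It also shows that the bar falls slowly:
\begin{equation}\label{eq:bar}
\ell_{s+1}\ge\ell_s-O(\mu_s)\qquad(t_0\le s<t).
\end{equation}
To see this, apply Lemma~\ref{lem:values}(c) on $Y_s$. Apart from a common shift of $\lambda_s$, the values there fall by $O(\rho n\mu_s)$ in total. Lowering the entries of a list lowers its order statistics by the same total, so an average of $\rho n$ of them falls by $O(\mu_s)$. Including the other nodes of $V'$, and decreasing $N_s$ to $N_{s+1}$, can only raise the bar.

\smallskip\noindent\emph{Proof of (i).} Consider a maximal run of rounds $s_1\le s<s_2$ before $t(v)$ in which $v\notin A_s$. The difference $F_s(v)-\ell_s$ is negative at $s_1$ and nonnegative at $s_2$. By Lemma~\ref{lem:values}(c) and \eqref{eq:bar},
\[
\sum_{s_1\le s<s_2}z_s(v)\le\sum_{s_1\le s<s_2}\big(O(\mu_s)+2r_s(v)\big).
\]
The sets $B_s$ decrease, so during the run $v$ lies in $B_s\setminus A_s$. By (ii), this set has $O(\Gamma R_s/d)$ nodes. Losses outside such runs are counted in \eqref{eq:hits}. By \eqref{eq:R},
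\[
\sum_vL_{t(v)}(v)\le O(\rho nd)+\sum_{t_0\le s<t}O(\mu_s\Gamma R_s/d)=O(R_t/\Gamma)\le R_t .
\]

\smallskip\noindent\emph{Proof of (ii).} Let $s\le t$ be the last round with $A_s\subseteq B_s$. It exists by Lemma~\ref{lem:values}(b), because $E_{t_0}=B_{t_0}=K\cap V'$ has at least $N_{t_0}$ nodes. If $s=t$, then $K_t=A_t$ is large enough.

Otherwise, in every round $s'\in(s,t]$ some node outside $B_{s'}$ reaches the bar. Lemma~\ref{lem:values}(b) then gives $E_{s'}\subseteq A_{s'}$. By (i), all but $O(R_s/d)$ nodes of $A_s=K_s$ have $L_s\le hd/2$. Such a node stays at or above the bar in rounds $s,\dots,t$ for as long as it belongs to $E_{s'}$. So it can be missing from $E_t$ only after losing $hd/2$ edges that are counted in \eqref{eq:hits}. This happens to $O(\rho n)$ nodes. Hence $|K_t|\ge|E_t|\ge N_t-O(R_t/d)$.

By (i) and \eqref{eq:indeg}, at least $nd-O(\Gamma R_t)$ edges of $G_{t-1}$ point into $K_t$. The remaining $O(\Gamma R_t)$ edges can make only $O(\Gamma R_t/d)$ other nodes heavy.

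\smallskip\noindent\emph{Proof of (iii).} Let $S=Y_t\cup(V\setminus V')$. As $t$ is not tied, $|S|\le N_t+2\rho n$. A node that drops an edge into $Y_t$ has all its $d$ out-neighbors in $S$. We show that at most $3\rho n$ nodes do.

By Lemma~\ref{lem:table}(a), for any set $X$ and any $T\le T^*$, all but $O(n\log n/(\rho^2d))\le\rho n$ rows have at most $T|X|/n+\rho d$ entries in $X$ among their first $T$. Apply this to $(S,T_t)$ and to $(S\setminus K_t,T^*)$. Let $u\in V'$ be an exception to neither. The first $T_t$ entries of its row give it at most
\[
d-\Gamma R_t/n+O(\rho d)
\]
out-neighbors in $S$. Since $\rho d\le R_t/n$ and $\Gamma\to\infty$, it suffices to show that it has $O(R_t/n)$ others. In a free phase it has $O(1)$ others.

In a capped phase, at most $\rho d$ of the others were present in $H_{t_0}$, by Lemma~\ref{lem:values}(a). By (ii) we have $|S\setminus K_t|=O(R_t/d)$, so $O(R_t/n)$ of them lie in $S\setminus K_t$. The rest lie in $K_t$ and were picked in rounds $t_0+1,\dots,t$, when they were heavy. By Lemma~\ref{lem:fresh}, it suffices to show that $O(R_t)$ fresh edges went to heavy nodes in these rounds.

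A node of $K\cap V'$ has $O(\rho d)$ unused slots in $H_{t_0}$. So up to round $t(v)$, a node $v$ receives at most $O(\rho d)+L_{t(v)}(v)$ fresh edges. By (i), these total $O(R_t)$. In any round $s>t(v)$ it lies outside $K_s$. By (ii) and \eqref{eq:R}, heavy nodes outside $K_s$ receive a total of $\sum_{s\le t}O(\Lambda\Gamma R_s/d)=O(R_t)$ fresh edges. This completes the induction.

\smallskip
By (i) and Lemmas~\ref{lem:table}(a) and~\ref{lem:values}(a), only $O(R_t)$ edges of $\mathcal I_t(K_t)$ are missing from $H_t$. By (ii), $\mathcal I_t(K_t)$ has at least $nd-O(\Gamma R_t)$ edges, while $H_t$ has exactly $nd$. So the two differ in $O(\Gamma R_t)\le\eps nd$ edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graph $H_1$ is two-tier with core $V$. Since $\sum_t\theta_t=O(1)$, the rounds split into $O(1)$ phases and $O(d^{2/3})$ rounds that are neither free nor capped. A single round changes at most $2n$ edges of the network and at most $n$ entries of $\mathcal I_t(K)$. So the two-tier property carries over between phases, with the same core. Lemma~\ref{lem:persist} carries it through each phase. We apply that lemma a bounded number of times, so the error stays negligible.

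Parts (a) and (b) now follow from the two-tier property and Lemma~\ref{lem:table}(a). For (c), every later core is a subset of the core with which round $\din-d$ begins, and has the same size up to $\eps n$. Also $T_t=\din$ no longer changes.
\end{proof}

\subsection{Properties of the two-tier network}

\begin{corollary}[No Rule Centralizes Faster]\label{cor:opt}
Under the assumptions of Definition~\ref{def:ass}, replace step 3 by any rule in which each node drops one outgoing edge. W.h.p., in every round $t\le\tau d$, any set that receives a $1-o(1)$ fraction of the edges has at least $(1-o(1))nd/T_t$ nodes.
\end{corollary}

\begin{proof}
All in-degrees are at most $(1+\eps)T_t$. In the free rounds this follows from Lemma~\ref{lem:table}(a), and afterwards from the cap.
\end{proof}

\begin{corollary}[Scores of the Two Tiers]\label{cor:fair}
Under the assumptions of Definition~\ref{def:ass}, w.h.p.\ every round $t\le\tau d$ has numbers $b\ge1/3$ and $a\ge2b$ such that almost all nodes satisfy
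\[
\score_t(v)=j+1-\frac{d^j}{n}\cdot
\begin{cases}a\pm\eps,&v\in K_t,\\ b\pm\eps,&v\notin K_t.\end{cases}
\]
If $m=n$, then $a=c_j$ and $b=c_{j-1}$, where $c_{-1}=c_0=1$ and $c_{i+1}=2c_i+(T_t/d-1)c_{i-1}$.
\end{corollary}

\begin{proof}
Run the proof of Lemma~\ref{lem:values} with $t_0=t_1=t$. Only its part (d) needs the round to be free or capped. Almost all nodes have $F_t=dP_t\varphi_t\pm\eps d$ and $\varphi_t\ge1/2$. By \eqref{eq:static} we may take $b=\frac{T_t}d\av{\varphi_t\one_{K_t}}$ and $a=b+\frac{T_t}d\av{\varphi_t}$. If $m=n$, then $P_t\varphi_t=P_t^j\one$. Induction on $i$ with \eqref{eq:static} gives $P_t^i\one\approx c_i\one_{K_t}+c_{i-1}\one_{V\setminus K_t}$.
\end{proof}

For example, take $m=n$, $1/4<\gamma<1/3$ and $\din=2d$. In the first round a typical score is about $4-8d^3/n$. After $d$ rounds, half of the nodes score about $4-17d^3/n$ and the other half about $4-7d^3/n$. The gain of the core exceeds the loss of the periphery, yet half of the network is worse off than at the start. This is the pattern that \cite{KR} reports from simulations.

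\section{Discussion}

In the range we study, the feedback between degree and distance is as strong as it can be. It needs no rare event and no difference in hardware, and it acts even when every node is a miner. Among the protocol's parameters, the ratio $\din/d$ is what limits the outcome. A designer who wants the edges spread over a fraction $\delta$ of the nodes throughout such a run cannot rely on tie-breaking, and needs a cap of at most about $d/\delta$ once the run lasts $d/\delta$ rounds.

Our proof does not cover constant or polylogarithmic degree, integer $1/\gamma$, or a small number of miners. It is asymptotic, so it gives no guarantee at the network sizes simulated in \cite{KR}. It also allows $\eps n$ exceptional nodes, so it does not establish stability in the exact sense of that paper. Finally, each phase weakens the error exponent, which limits us to $O(d)$ rounds. We leave open whether, without a cap, the law $d/(d+t)$ continues until $t$ is of order $n$, when only $O(d)$ nodes would remain in the core.

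\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
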